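# Kernel Density Bayesian Inverse Reinforcement Learning in High Dimensions: A Sharp Threshold for the Number of Forward Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density Bayesian inverse reinforcement learning (KD-BIRL) solves the forward problem for $k$ random rewards and smooths the resulting behavior into a likelihood. In a large environment, no training agent behaves like the expert, and one expects that $k$ must be exponential in the reward dimension $d$. We determine the required $k$ in environments built from many copies of a fixed Markov decision process. For a reward bandwidth $h\to\infty$, there is a threshold at $k=k_*^{1+o(1)}$, where
$$k_*=\max\{d,\ \sqrt d\,e^{d/(4h^2)}\}.$$
Above the threshold, posterior samples yield exactly optimal policies, provided an explicit covariance vector has suitable signs. Below it, their loss stays bounded away from zero. In particular, bounded bandwidths fail for every subexponential $k$, while a bandwidth as wide as the whole reward space succeeds with $O(d\log d)$ solves. We verify the sign condition in a Gridworld environment and prove that it cannot be dropped.

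## 1 Introduction

Inverse reinforcement learning (IRL) asks which objective explains an agent's behavior. Bayesian IRL answers with a distribution over rewards, and its classical form solves a forward reinforcement learning (RL) problem at every step of a sampler [13]. KD-BIRL, proposed by Mandyam et al. [8], pays this cost in advance. It solves $k$ forward problems for uniformly random rewards and fits a conditional kernel density estimator (CKDE) to the resulting demonstrations.

The CKDE is an average of training behaviors. In a $2\times2$ Gridworld, a modest training set already contains an agent that imitates the expert. In a large environment, finding such an agent can take exponentially many draws. This raises a question: *can KD-BIRL recover an expert that none of its training agents resembles, and how many forward solves does that take?*

We answer this question for environments made of many rooms, each with its own unknown reward. We retain the uniform prior, uniform training rewards, Euclidean reward distance, and Gaussian kernel of [8]. The reward kernel does not use the division into rooms. Our contributions are as follows.

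1. We prove that $k_*^{1+\varepsilon}$ solves and polynomially many expert demonstrations give exact recovery, under a sign condition checked in a single room (Section 4.1).
2. We prove a matching lower bound. Once $k>d^{1-\varepsilon}$, it holds for every amount of expert data. The obstruction is that the posterior moves toward one training reward (Section 4.2).
3. We prove that when the signs point to a wrong policy, every bandwidth fails for all subexponential $k\ge d^{1+\varepsilon}$ (Section 4.3). Both situations occur (Section 5).

Under the sign condition, the results are summarized below.

| Reward bandwidth | Forward solves required |
|---|---|
| $h$ bounded, as with Silverman's rule [14] | more than any $e^{o(d)}$ |
| $1\ll h^2\ll d/\log d$ | $\exp\big((\tfrac14+o(1))\,d/h^2\big)$ |
| $h^2=d/(4\tau\log d)$, $\tau>0$ fixed | $d^{\max(1,\,\tau+1/2)+o(1)}$ |
| $h^2\ge d$ | between orders $d/\log d$ and $d\log d$ |

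## 2 Preliminaries

### 2.1 Background: IRL in an environment with many rooms

A *room* is a finite Markov decision process (MDP) with $d_0$ states, a start distribution, and a discount $\gamma\in(0,1)$. Each state reward $r\in[0,1]^{d_0}$ determines a deterministic stationary optimal policy, with ties broken by a fixed order on actions. Let $\mu_r$ be its normalized discounted occupancy measure on state-action pairs $z=(s,a)$.

The environment consists of $L$ copies of the room, and the agent starts in a uniformly chosen copy. A reward is a vector $R=(r_1,\dots,r_L)\in[0,1]^d$ with $d=Ld_0$. One may connect the rooms by restarting with a fixed probability at each step, since this only changes the effective discount.

The true rewards $r_i^\star$ are chosen arbitrarily from a fixed finite list. As in [8], we measure error by the expected value difference (EVD), here normalized:
$$\mathrm{EVD}(R)=\frac1L\sum_{i=1}^L\mathrm{evd}_i(r_i),\qquad \mathrm{evd}_i(r)=\sum_{s,a}r_i^\star(s)\,(\mu_{r_i^\star}-\mu_r)(s,a).$$
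There are finitely many policies, so $\mathrm{evd}_i$ is either zero or at least a positive constant.

### 2.2 Previous Work

The consistency theorem in [8] and its journal version [9] concerns fixed dimension and shrinking bandwidths. It gives no rate. Frazier et al. [4] bound the error of simulation-based posteriors through the error of the fitted density. Our recovery theorem applies where the fitted density is inconsistent.

The closest work studies high-dimensional kernel sums through the random energy model. Biroli and Mézard [2] analyze density estimates, and Zavatone-Veth and Pehlevan [16] analyze Nadaraya–Watson regression. Both evaluate the estimator at typical points, with exponentially many samples. Lucibello and Mézard [7] use statistical physics to find when a stored pattern dominates such a sum, including with subexponentially many patterns. We borrow their idea of comparing one large kernel weight with the sum of the others.

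A posterior searches the whole cube, so we need estimates at atypical points, together with the volumes of the sets they form. This changes the threshold, as Section 6 explains.

That wide kernels behave linearly in high dimensions is known from El Karoui [3]. The covariance vector defined below is a Hebbian statistic in the spirit of Hopfield [5].

Our lower bounds concern KD-BIRL specifically. Methods that use the dynamics [11], or choose forward problems after seeing the expert [1], are not subject to them.

## 3 Methods

### 3.1 Kernel density Bayesian IRL

Draw $R_1,\dots,R_k$ independently and uniformly from $[0,1]^d$. In each room $i$, training agent $q$ supplies $\ell\ge1$ independent pairs from its occupancy measure, with empirical distribution $\mu_{qi}$. The training set thus has $m=kL\ell$ pairs. The expert supplies $n/L\ge1$ independent pairs from each $\mu_{r_i^\star}$, with empirical distribution $\nu_i$.

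We use the kernel $K(t)=e^{-t^2}$. Rewards carry the Euclidean distance and bandwidth $h$, which is called $h'$ in [8]. State-action pairs carry the discrete metric and an arbitrary fixed bandwidth $h_s>0$. With $\alpha=e^{1/h_s^2}-1$, the CKDE is
$$\widehat p_m(i,z\mid R)=\frac1{1+\alpha}\Big(1+\frac\alpha L\sum_{q}w_q\,\mu_{qi}(z)\Big),\qquad w_q=\frac{e^{-\|R-R_q\|^2/h^2}}{\sum_pe^{-\|R-R_p\|^2/h^2}}.$$
The prior $\Pi$ is uniform on the cube. The posterior $\Pi_m^n$ reweights it by the product of $\widehat p_m$ over the expert's pairs.

### 3.2 The vote

Let $U$ be uniform on $[0,1]^{d_0}$. The *vote* of a true room reward $r^\star$ is
$$b(r^\star)=\mathbb E\big[(2U-\mathbf 1)\,\langle\mu_{r^\star},\mu_U\rangle\big]\in\mathbb R^{d_0}.$$
A state receives a positive vote if agents that value it tend to resemble the expert. The *vote face* is the face of the cube on which $r(s)=1$ when $b_s>0$ and $r(s)=0$ when $b_s<0$.

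We call $r^\star$ **aligned** if the room's EVD is zero on a neighborhood of this face. We call it **misleading** if the room's EVD is positive on a neighborhood of this face.

**Standing assumption.** For each listed $r^\star$, the vote is nonzero, and the rewards with zero EVD lie in a closed half-space whose boundary contains the center of the cube.

For example, the half-space condition holds if acting optimally requires $r(s)\ge r(s')$ for some pair of distinct states.

### 3.3 The log-posterior

We use the centered coordinates $x=2R-\mathbf 1\in Q=[-1,1]^d$ and $X_q=2R_q-\mathbf 1$. Define
$$T=\frac d{4h^2},\qquad\kappa=\log k,\qquad\rho_q(x)=\frac{2\langle x,X_q\rangle}d,\qquad t_q(x)=T\Big(\rho_q(x)+\frac13-\frac{\|X_q\|^2}d\Big).$$
Then $w_q\propto e^{t_q}$ and $|t_q|\le3T$. The *score* of agent $q$ is
$$Y_q=\sum_i\langle\nu_i,\ \mu_{qi}-\mathbb E\mu_U\rangle.$$

The posterior density is proportional to $e^{\beta\Phi(x)}$, where $\beta=\alpha n/L^2$, $\Phi(x)=\Psi(w(x))+\text{const}$, and
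$$\Psi(w)=\frac L\alpha\sum_{i,z}\nu_i(z)\log\Big(1+\frac\alpha L\sum_qw_q\mu_{qi}(z)\Big)\in[0,L].$$
Differentiating gives $\partial_q\Psi=\sum_{i,z}\nu_i(z)\mu_{qi}(z)(1-e_{iz})$, where $e_{iz}\in[0,\alpha/L]$ does not depend on $q$. Hence, for probability vectors $w,w'$,
$$|\Psi(w)-\Psi(w')-\langle w-w',Y\rangle|\le\alpha\|w-w'\|_1.\tag{1}$$
We choose the constant in $\Phi$ so that $|\Phi-\langle w,Y\rangle|\le2\alpha$. Writing $\operatorname{Cov}_w$ for covariance over an agent drawn from $w$, and $X^j$ for coordinate $j$ of its reward, the chain rule gives
$$\partial_j\Phi=\frac{2T}d\Big(\operatorname{Cov}_w(X^j,Y)-\sum_{i,z}\nu_i(z)e_{iz}\operatorname{Cov}_w\big(X^j,\mu_i(z)\big)\Big).\tag{2}$$

## 4 Theoretical guarantees

Throughout, $L\to\infty$, and $k,h,n,\ell$ may depend on $L$. Constants $c,C>0$ depend only on the room, the list of true rewards, $h_s$, and parameters declared fixed. "With high probability" (w.h.p.) means with probability tending to one. Error terms are uniform in $x$ and in all indices. We pass to subsequences when distinguishing cases, and we condition on the expert data when studying the training set. The standard results we use are stated in Appendix A.

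If $k\ge\sqrt d$, Hoeffding's and Markov's inequalities give, w.h.p. and for all $p\ne q$,
$$|Y_q|+\big|\|X_q\|_1-\tfrac d2\big|+\big|\|X_q\|^2-\tfrac d3\big|+|\langle X_p,X_q\rangle|\le C\sqrt{d\kappa},\qquad\Big\|\sum_qX_q\Big\|_1=o(kd).\tag{3}$$

### 4.1 Recovery above the threshold

Let $X,\mu_i,Y,t$ refer to a generic training agent. Put $Z(x)=\mathbb Ee^{t(x)}$ and $\mathbb E_xf=\mathbb E[e^{t(x)}f]/Z(x)$. Since $\mathbb Et(x)=0$, we have $Z\ge1$. Let $\mathcal F$ be the family of functions
$$1,\quad X^j,\quad Y,\quad X^jY,\quad\mu_i(z),\quad X^j\mu_i(z).$$
It has $O(d^2)$ members, each with sub-Gaussian norm $O(\sqrt d)$.

Let $b\in\mathbb R^d$ collect the votes of all rooms. Define $\widehat b$ in the same way, with $\nu_i$ replacing $\mu_{r_i^\star}$.

Suppose $T=o(d)$. Under $\mathbb E_x$ the rooms remain independent, and the law of each changes by a density $1+O(T/d)$. Therefore, for $f\in\mathcal F$ and any room $i$ not containing state $j$,
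$$|\mathbb E_xf|\le C(1+T),\qquad\operatorname{Cov}_x(X^j,Y)=\widehat b_j+o(1),\qquad\operatorname{Cov}_x(X^j,\mu_i(z))=0.\tag{4}$$

We first show that kernel averages follow $\mathbb E_x$ on the whole cube, apart from a few large weights.

**Lemma 4.1.** *Fix $\theta\in(0,1/4)$ and $M>0$. Suppose $k\ge\sqrt d$, $T=o(d)$, and $T\le M\kappa$. Set*
$$\Lambda=\min(k^\theta,e^{3T}),\quad\Delta=\Lambda(1+T)^2\sqrt{\frac{d\log d}k},\quad v_q=\frac{(e^{t_q}-\Lambda)_+}{\sum_pe^{t_p}},\quad v=\sum_qv_q.$$
*Then w.h.p., for all $x\in Q$ and $f\in\mathcal F$,*
$$\sum_qw_qf_q=(1-v)\,\mathbb E_xf+\sum_qv_qf_q+O(\Delta),\qquad v\le\frac Ck\max_qe^{t_q}.$$

*Proof.* The function $\phi(t)=\min(e^t,\Lambda)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. Let $P=\log d$ and
$$S_f=\sup_{x\in Q}\Big|\sum_q\big(\phi(t_q(x))f_q-\mathbb E[\phi(t(x))f]\big)\Big|.$$
Symmetrize with independent signs $\epsilon_q$. The resulting sum at $x=0$ has $L^P$ norm at most $C\Lambda\|f\|_{\psi_2}\sqrt{kP}$.

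Given the training set, $f_q[\phi(t_q(x))-\phi(t_q(0))]$ is a 1-Lipschitz function of $\Lambda Tf_q\rho_q(x)$ that vanishes at zero. The contraction principle bounds the $L^P$ norm of the remaining supremum by twice that of
$$\sup_{x\in Q}\Big|\sum_q\epsilon_q\Lambda Tf_q\rho_q(x)\Big|=\frac{2\Lambda T}d\sum_{j=1}^d\Big|\sum_q\epsilon_qf_qX_q^j\Big|.$$
Thus $\|S_f\|_{L^P}\le C\Lambda(1+T)\|f\|_{\psi_2}\sqrt{kP}$. By Markov's inequality, $S_f$ exceeds $e^3$ times this bound with probability at most $d^{-3}$. We take a union bound over $\mathcal F$.

If $3T\le\theta\kappa$, nothing is truncated. Otherwise $\kappa=O(T)=o(d)$, and we need two more estimates.

First, Hoeffding's inequality gives $\mathbb P(t(x)>\theta\kappa)\le\mathbb P(t(x)/T>\theta/M)\le e^{-cd}$. By Cauchy–Schwarz, truncation changes $\mathbb E[e^tf]$ by at most $Ce^{3T}\sqrt d\,e^{-cd/2}\le k^{-1/2}$.

Second, suppose $N$ indices satisfy $t_q(x)>\theta\kappa$. By (3), each has $\rho_q(x)\ge\theta/(2M)$. Summing over them and using (3) again gives
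$$\frac{N\theta d}{4M}\le\Big\langle x,\sum X_q\Big\rangle\le\sqrt d\,\sqrt{Nd+o(N^2d)}.$$
Hence $N\le C$.

In both cases, $k^{-1}\sum_q\phi(t_q)=Z+O(\Lambda(1+T)\sqrt{\log d/k})\ge1/2$. With (4), this yields
$$\frac{\sum_q\phi(t_q)f_q}{\sum_q\phi(t_q)}=\mathbb E_xf+O(\Delta).$$
The truncated weights have total mass $1-v$, which proves the first claim. The second follows from $N\le C$ and $\sum_pe^{t_p}\ge k/2$. □

Where no weight is too large, the log-likelihood therefore increases in the direction of the vote.

**Lemma 4.2.** *Fix $\varepsilon,\varepsilon',M>0$. Suppose $T=o(d)$, $T\le M\kappa$, and $k\ge d^{1+\varepsilon}$. Then w.h.p.,*
$$\partial_j\Phi(x)=\frac{2T}d\big(\widehat b_j+o(1)\big)$$
*for every $j$ and every $x$ with $\max_qe^{t_q(x)}\le k^{1-\varepsilon'}/\sqrt d$. If instead $T\le1$ and $k\ge d$, the formula holds on all of $Q$, with $o(1)$ replaced by $o(1)+O(\sqrt{d\log d/k})$.*

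*Proof.* By Lemma 4.1, (3), and (4), each covariance in (2) differs from its counterpart under $\mathbb E_x$ by at most
$$E=C(1+T)\big(\Delta+v(\sqrt{d\kappa}+T)\big).$$
In the first case, $v\sqrt d\le Ck^{-\varepsilon'}$ and $T=O(\log k)$. Taking $\theta$ small gives $E\le k^{-c}$. In the second case, $v=0$ and $\Lambda\le e^3$, so $E=O(\sqrt{d\log d/k})$.

In the sum in (2), the room containing $j$ contributes $O(1/L)$. By (4), the other rooms together contribute at most $\alpha E$ in absolute value. The first covariance is $\widehat b_j+o(1)+O(E)$. □

**Theorem 4.3.** *Suppose every $r_i^\star$ is aligned. There is a constant $C$ such that, if $n\ge Cd^2h^2\log d$, then*
$$\Pi_m^n(\mathrm{EVD}=0)\xrightarrow{P}1$$
*in each of the following cases:*

*(a) $h\to\infty$ and $k\ge k_*^{1+\varepsilon}$ for a fixed $\varepsilon>0$;*

*(b) $h^2\ge d$ and $k\ge Cd\log d$.*

*Proof.* In case (a), $T=o(d)$ and $T\le\kappa$. By (3), everywhere on $Q$,
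$$t_q(x)\le T+CT\sqrt{\kappa/d}\le T+C\kappa\sqrt{T/d}=T+o(\kappa).$$
Thus $e^{t_q}\le k^{1/(1+\varepsilon)+o(1)}/\sqrt d$, and the first part of Lemma 4.2 applies on all of $Q$. In case (b), the second part applies, with an error as small as we wish when $C$ is large.

Hoeffding's inequality and the bound on $n$ give $\|\widehat b-b\|_\infty=o(1)$ w.h.p. The nonzero $|b_j|$ are bounded below. For those coordinates, therefore,
$$\operatorname{sign}(b_j)\,\beta\,\partial_j\Phi\ge\lambda:=\frac{cn}{d^2h^2}\quad\text{on }Q.$$
Shifting coordinate $j$ by $\zeta\operatorname{sign}(b_j)$ multiplies the posterior density by at least $e^{\lambda\zeta}$. Hence
$$\Pi_m^n\big(\operatorname{sign}(b_j)x_j<1-\zeta\big)\le e^{-\lambda\zeta}.$$
By alignment, there is a fixed $\zeta>0$ for which the EVD is zero unless one of these events occurs. Their total mass is at most $de^{-\lambda\zeta}$, which tends to zero when $C$ is large. □

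Theorem 4.3 holds even with $\ell=1$. It also describes real extrapolation: by Lemma 4.5(a) below, when $k=e^{o(d)}$, w.h.p. *every* training reward has EVD bounded away from zero.

### 4.2 Failure below the threshold

We begin by showing that one training agent fits the expert better than every other mixture.

**Lemma 4.4.** *Suppose $\sqrt d\le k=e^{o(d)}$, and relabel the agents so that $Y_1$ is largest. Let $\mathbf e_1$ put all weight on agent 1. There is a sequence $g\to\infty$ such that w.h.p. $Y_1\ge c\sqrt{d\kappa}$ and, for all probability vectors $w$,*
$$\tfrac g2(1-w_1)\le\Psi(\mathbf e_1)-\Psi(w)\le C\kappa^2g\,(1-w_1).\tag{5}$$

*Proof.* Given the expert data, $Y$ is a sum of independent centered variables bounded by one. Its variance is at least $\sum_i\operatorname{Var}_U\langle\nu_i,\mu_U\rangle$. By convexity, term $i$ has expectation at least $\operatorname{Var}_U\langle\mu_{r_i^\star},\mu_U\rangle$, which is positive because the vote is nonzero. These terms are independent and bounded, so $\operatorname{Var}Y\ge cd$ w.h.p.

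We use Cramér's change of measure. Tilting by $e^{\lambda Y}$ with $0\le\lambda\le1$ changes the variance of each summand by a bounded factor. For $0\le y\le C\sqrt{d\kappa}$, there is thus a tilt $\lambda=O(y/d)$ with mean $y$ and variance of order $d$. The original law has density $e^{-I-\lambda(Y-y)}$ with respect to the tilted law, where
$$I=\lambda y-\log\mathbb Ee^{\lambda Y}\le Cy^2/d.$$

Let $W=\sqrt{d/\kappa}$ and $g=\max(\sqrt W,W/\kappa)$. Then $1\ll g\ll W\ll\sqrt d$ and $\lambda W=O(1)$. The Berry–Esseen theorem under the tilted law gives
$$\mathbb P(y\le Y\le y+g)\le Ce^{-I}\frac g{\sqrt d},\qquad\mathbb P(Y>y)\ge\mathbb P(y<Y\le y+W)\ge ce^{-I}\frac W{\sqrt d}.$$
For $y=c'\sqrt{d\kappa}$ with $c'$ small, $k\,\mathbb P(Y>y)\to\infty$. So the two largest scores exceed $c'\sqrt{d\kappa}$ w.h.p.

Before relabeling, let $M_q=\max_{p\ne q}Y_p$, which is independent of $Y_q$. Apply the two bounds at $y=M_q$. The probability that the two largest scores differ by at most $g$ is at most
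$$o(1)+\frac{Cg}W\sum_q\mathbb P(Y_q>M_q)\le o(1)+\frac{Cg}W\to0.$$
After relabeling, $g\le Y_1-Y_q\le C\sqrt{d\kappa}\le C\kappa^2g$ for all $q\ne1$. Now (5) follows from (1), because $\|\mathbf e_1-w\|_1=2(1-w_1)$. □

Next we compare volumes. With $\zeta_d=6\sqrt{\kappa/d}$, define subsets of $Q$ by
$$D_q(u)=\{\rho_q\ge u\},\qquad G_q(u)=D_q(u)\cap\{|\rho_p|\le\zeta_d\ \text{for all }p\ne q\},\qquad G_0=\{|\rho_p|\le\zeta_d\ \text{for all }p\}.$$

**Lemma 4.5.** *There are constants $c_0,\delta>0$ and $\eta_0\in(0,\delta/10)$ such that $B=\{x:\mathrm{EVD}\le c_0\}$ has the following properties.*

*(a) Let $D=\{x:(\rho_q(x))_{q\le k}\in J\}$ for a nonrandom Borel set $J$. Then $\mathbb E\,\Pi(B\mid D)\le e^{-\delta d}$, where $\Pi(B\mid D)=0$ if $D$ is null. In particular, $\Pi(B)\le e^{-\delta d}$.*

*Suppose also that $\sqrt d\le k=e^{o(d)}$. Fix $\eta\in(0,\eta_0]$ and $u\in[-1,1-\delta]$, and let $\Pi'$ be any nonrandom probability measure on $Q$. Then w.h.p., for all $p,q$:*

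*(b) $\rho_q\le1-\delta$ on $B$;*

*(c) $\Pi(B\cap D_q(u))\le2e^{-\delta d/4}\,\Pi(G_p(u+5\eta))$;*

*(d) $\Pi(G_p(1-\eta))\ge e^{-Cd}$ and $\Pi'(G_0)\ge1/2$.*

*Proof.* Write $x_{(i)}$ for the coordinates in room $i$. By the standing assumption, there is a vector $\xi_i\ne0$ such that $\langle\xi_i,x_{(i)}\rangle<0$ forces $\mathrm{evd}_i\ge c$. Let $\omega=4^{-d_0-1}$. Choose $c_0$ so small that, on $B$, this inner product is negative in at most $\omega L$ rooms.

(a) Condition on $D$ being non-null, and draw $x$ from $\Pi(\cdot\mid D)$. Negating the same coordinates of $x$ and of all the $X_q$ preserves their joint law. The marginal law of $x$ is thus invariant under sign changes, and it has a density. So the signs of the $\langle\xi_i,x_{(i)}\rangle$ are independent and fair. Hoeffding's inequality gives (a).

(b) Fix a sign vector $y_i$ with $\langle\xi_i,y_i\rangle=-\|\xi_i\|_1$. Call room $i$ *adverse* for $q$ if the coordinates of $X_q$ there have signs $y_i$ and magnitudes at least $1/2$. This has probability $4\omega$, so w.h.p. every $q$ has at least $2\omega L$ adverse rooms.

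If $x\in B$, at least $\omega L$ of those rooms have $\langle\xi_i,x_{(i)}\rangle\ge0$. Each such room contains a coordinate with $x_jX_q^j\le0$. Hence $\langle x,X_q\rangle\le\|X_q\|_1-\omega L/2$, and (3) gives (b) for small $\delta$.

(c) By (a), Markov's inequality, and a union bound, w.h.p. $\Pi(B\cap D_q(u))\le e^{-\delta d/2}\Pi(D_q(u))$ for every $q$.

For any fixed level $u'$, a point drawn from $\Pi(\cdot\mid D_p(u'))$ is independent of the other training rewards. Each of its other overlaps exceeds $\zeta_d$ in magnitude with probability at most $k^{-3}$. Markov's inequality and a union bound give, w.h.p. for every $p$,
$$\Pi(G_p(u'))\ge\tfrac12\Pi(D_p(u')).\tag{6}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. the sorted coordinate magnitudes of all the $X_q$ agree up to $o(1)$. A signed permutation therefore maps $D_q(u)$ into $D_p(u-o(1))$. Follow it with the map
$$x\mapsto(1-\vartheta)x+\vartheta\operatorname{sign}(X_p),\qquad\vartheta=10\eta/\delta.$$
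The image lies in $Q$ and satisfies $\rho_p\ge u+\vartheta(1-u)-o(1)\ge u+5\eta$. Thus
$$\Pi(D_p(u+5\eta))\ge(1-\vartheta)^d\,\Pi(D_q(u)).$$
Choose $\eta_0$ so that $1-\vartheta\ge e^{-\delta/4}$. Combining the three volume bounds gives (c).

(d) The cube $\frac\eta4Q+(1-\frac\eta4)\operatorname{sign}(X_p)$ lies in $D_p(1-\eta)$ and has mass $(\eta/4)^d$. Apply (6). Finally, $\mathbb E\,\Pi'(Q\setminus G_0)\le k^{-2}$. □

These events hold for all labels at once, so they are unaffected by the relabeling in Lemma 4.4. We now set
$$\rho(x)=\max_q\rho_q(x),\qquad\sigma=\frac\kappa T,\qquad\sigma'=\frac{\kappa-\frac12\log\min(k,d)}T,\qquad A(u)=\frac{\sqrt d\,e^{Tu}}k.$$
Here $\sigma/2\le\sigma'\le\sigma$ and $A(\sigma')=\max(1,\sqrt{d/k})$. By (3), $\rho\ge-o(1)$ on $Q$.

At overlap $\sigma$, one agent outweighs all the others. At the smaller overlap $\sigma'$, it already starts to control the variation of the likelihood. The next lemma makes this precise.

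**Lemma 4.6.** *Suppose $\sqrt d\le k=e^{o(d)}$ and $\kappa/2\le T\le M\kappa$ for a fixed $M$. Fix $\eta\in(0,1)$ and put $H=T+k^{\eta/5}\sqrt{d/k}$. Then, for large $d$,*
$$A(\sigma')\le H\le e^{\eta T/2}A(\sigma'),\qquad H=o(\sqrt{d\kappa}),\tag{7}$$
*and w.h.p. the following hold, uniformly in $u$:*

*(a) $\Phi\le e^{o(T)}A(u)+CH$ on $\{\rho\le u\}$;*

*(b) $\Phi\ge-CH$ on $G_0$;*

*(c) $\Phi\ge c\min\{\sqrt{d\kappa},\,e^{-o(T)}A(u)\}-CH$ on $G_1(u)$, for $u\ge\sigma'$.*

*Proof.* The bounds (7) follow from $\kappa\le2T$ and $1\ll T\asymp\kappa\ll d$. Lemma 4.1 with $\theta=\eta/10$ and $f=Y$, together with (4), gives
$$\Phi=\sum_qv_qY_q+O(H).$$
By (3), $t_q=T\rho_q+o(T)$. The bound on $v$ and $|Y_q|\le C\sqrt{d\kappa}$ now give (a).

An agent with $|\rho_q|\le\zeta_d$ has $t_q=o(T)$, so $v_q=0$. This gives (b), and it shows that only $v_1$ can be nonzero on $G_1(u)$. There, $u\ge\sigma'$ implies $e^{t_1}\ge k^{1/2-o(1)}\ge2\Lambda$. Hence
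$$v_1\ge\frac{w_1}2\ge\frac14\min\{1,\ e^{Tu-o(T)}/k\}.$$
Since $Y_1\ge c\sqrt{d\kappa}$, (c) follows. □

**Lemma 4.7.** *Suppose $\sqrt d\le k=e^{o(d)}$, and fix $\eta\in(0,\eta_0]$. For arbitrary $n$ and $h$,*
$$\Pi_m^n\big(B\cap\{\rho\ge\sigma'-\eta\}\big)\xrightarrow{P}0.$$

*Proof.* If $\sigma'\ge1$, the set is empty by Lemma 4.5(b). Otherwise $\kappa\le2T$, so $T\to\infty$. Cover the set by the boundedly many layers
$$B_u=B\cap\{u\le\rho<u+\eta\},\qquad u\in\eta\mathbb Z\cap[-\eta,1-\delta],\quad u>\sigma'-2\eta.$$
Lemma 4.5(c) gives $\Pi(B_u)\le2ke^{-\delta d/4}\,\Pi(G_1(u+5\eta))$.

We claim that $\Phi(x')\ge\Phi(x)$ whenever $x\in B_u$ and $x'\in G_1(u+5\eta)$. The same mass inequality then holds under the posterior, for every $\beta$, which proves the lemma.

*Case 1: $u\ge\sigma-4\eta$.* At $x'$,
$$1-w_1(x')\le\sum_{q\ne1}e^{t_q(x')-t_1(x')}\le e^{T(\sigma-u-5\eta+o(1))}.$$
At $x$, Jensen's inequality and (3) give $\sum_{q\ne1}e^{t_q}\ge e^{T(\sigma-o(1))}$, while $t_1\le T(u+\eta+o(1))$. Therefore
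$$1-w_1(x)\ge\tfrac12\min\{1,e^{T(\sigma-u-\eta-o(1))}\}\ge\tfrac12e^{T(\sigma-u-4\eta-o(1))}.$$
The ratio $(1-w_1(x'))/(1-w_1(x))$ is at most $e^{-\eta T/2}=o(\kappa^{-2})$. The claim follows from (5).

*Case 2: $u<\sigma-4\eta$.* Now $\sigma>3\eta$, so Lemma 4.6 applies. Also $A(u+4\eta)\le\sqrt d$ and $x'\in G_1(u+4\eta)$. Thus
$$\Phi(x')-\Phi(x)\ge e^{-o(T)}A(u+4\eta)-e^{o(T)}A(u+\eta)-CH.$$
We have $A(u+\eta)=e^{-3\eta T}A(u+4\eta)$. Since $u+4\eta>\sigma'+2\eta$, (7) gives $H\le e^{-3\eta T/2}A(u+4\eta)$. The difference is therefore positive. □

We can now prove the lower bound, which does not require alignment.

**Theorem 4.8.** *Fix $\varepsilon\in(0,1/2)$. Then*
$$\Pi_m^n(\mathrm{EVD}\le c_0)\xrightarrow{P}0$$
*in each of the following cases:*

*(a) $d^{1-\varepsilon}<k\le k_*^{1-\varepsilon}$ and $\log k=o(d)$, with $n$ and $h$ arbitrary;*

*(b) $k=o(d/\log d)$ and $n/h^2\le d^{O(1)}$.*

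*Proof.* (a) The hypotheses force $k_*>d$. Hence $T>\frac12\log d$ and $\kappa\le(1-\varepsilon)(T+\frac12\log d)$. It follows that
$$T\sigma'=\max\{\kappa/2,\ \kappa-\tfrac12\log d\}\le(1-\varepsilon)T.$$
Take $\eta=\min(\eta_0,\varepsilon/3)$. By Lemma 4.7, it remains to treat $B'=B\cap\{\rho<\sigma'-\eta\}$. This set is empty unless $\sigma'\ge\eta/2$, and in that case Lemma 4.6 applies.

That lemma and (7) give $\Phi\le CH$ on $B'$ and $\Phi\ge-CH$ on $G_0$. Since $1-\eta\ge\sigma'+2\eta$, they also give $\Phi\ge\Omega H$ on $G_1(1-\eta)$, for a sequence $\Omega\to\infty$. We bound the normalizing constant below on each of the last two sets, using Lemma 4.5:
$$\Pi_m^n(B')\le\min\big\{2e^{-\delta d+2C\beta H},\ e^{Cd-(\Omega-C)\beta H}\big\}.$$
The first bound tends to zero when $2C\beta H\le\delta d/2$, and the second does otherwise.

(b) Changing every $\rho_q$ by at most $\zeta$ changes $w$ by at most $2T\zeta$ in $\ell_1$. Since $0\le\partial_q\Psi\le L$, it changes $\beta\Phi$ by at most $2\beta LT\zeta=O(n\zeta/h^2)$.

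We can therefore partition $[-2,2]^k$ into $d^{O(k)}=e^{o(d)}$ nonrandom boxes so that $\beta\Phi$ varies by at most one on the preimage $D$ of each box. By Lemma 4.5(a) and a union bound, w.h.p. every such $D$ has $\Pi(B\mid D)\le e^{-\delta d/2}$. Summing over the boxes gives $\Pi_m^n(B)\le e^{1-\delta d/2}$. □

Theorems 4.3 and 4.8 locate the threshold at $k_*^{1+o(1)}$. If $h$ is bounded, then $T\ge cd$, so every subexponential $k$ lies below it. The next result describes the failure when expert data are plentiful: the fitted likelihood reproduces a single training agent.

**Proposition 4.9.** *Fix $\varepsilon,\zeta\in(0,1)$. If $\sqrt d\le k\le e^{(1-\varepsilon)T}$, $\log k=o(d)$, and $n\ge d^3$, then $\Pi_m^n(w_1\ge1-\zeta)\xrightarrow{P}1$.*

*Proof.* Take $\eta=\min(\eta_0,\varepsilon/3)$. On $G_1(1-\eta)$ we have $1-w_1\le e^{-\eta T}$, so (5) gives $\Psi(\mathbf e_1)-\Psi(w)=o(g)$. On $\{w_1<1-\zeta\}$, this difference is at least $g\zeta/2$. By Lemma 4.5(d), the latter set has posterior mass at most $e^{Cd-\beta g\zeta/4}$. This tends to zero because $\beta\ge\alpha d$ and $g\to\infty$. □

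### 4.3 Misleading votes

Finally, we show that tuning the reward bandwidth cannot repair a misleading vote.

**Theorem 4.10.** *Suppose at least a fixed positive fraction of the $r_i^\star$ are misleading. There is a constant $c_1>0$ such that, for every fixed $\varepsilon>0$, all $d^{1+\varepsilon}\le k=e^{o(d)}$, and arbitrary $n$ and $h$,*
$$\Pi_m^n(\mathrm{EVD}\le c_1)\xrightarrow{P}0.$$

*Proof.* Let $B_1=\{\mathrm{EVD}\le c_1\}$ with $c_1\le c_0$. If $n/L$ is bounded, then $\beta\Phi$ has bounded oscillation, and Lemma 4.5(a) suffices. So assume $n/L\to\infty$, which gives $\|\widehat b-b\|_1=o(d)$ w.h.p.

Take $\eta=\eta_0$. By Lemma 4.7, it remains to treat $B_1'=B_1\cap\{\rho<\sigma'-\eta\}$. We may again assume $\sigma'\ge\eta/2$, so $T=O(\kappa)$. The convex set $\mathcal C=\{\rho\le\sigma'-\eta/4\}$ then contains $B_1'$, $G_0$, and the origin. On $\mathcal C$,
$$t_q\le\min\{3T,\ \log(k/\sqrt d)-\eta T/5\}\le\log(k/\sqrt d)-\eta\kappa/60.$$
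For the last step, use the first term if $T\le\kappa/12$ and the second otherwise. Integrating Lemma 4.2 along segments gives
$$\beta\Phi(x)=\beta\Phi(0)+\lambda\big(\langle b,x\rangle+o(d)\big)\quad\text{on }\mathcal C,\qquad\lambda=2\beta T/d.$$

Let $\Pi_\lambda$ be the nonrandom product measure with density proportional to $e^{\lambda\langle b,x\rangle}$. Lemma 4.5(d) gives $\Pi_\lambda(G_0)\ge1/2$, and hence
$$\Pi_m^n(B_1')\le2e^{o(\lambda d)}\,\Pi_\lambda(B_1).$$
It suffices to prove $\Pi_\lambda(B_1)\le e^{-c(1+\lambda)d}$.

For small $c_1$, each $x\in B_1$ has zero EVD in at least half of the misleading rooms. In those rooms it stays a fixed distance from the vote face. Thus $\langle b,x\rangle\le\|b\|_1-c_2d$, with $c_2>0$ independent of $c_1$. On the other hand, a small cube at a maximizing vertex has prior mass $e^{-Cd}$ and satisfies $\langle b,x\rangle\ge\|b\|_1-c_2d/2$. Therefore $\Pi_\lambda(B_1)\le e^{Cd-\lambda c_2d/2}$, which is enough when $\lambda$ exceeds a constant $\lambda_0$.

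For $\lambda\le\lambda_0$, the rooms are independent under $\Pi_\lambda$, and each has positive EVD with probability bounded below. After decreasing $c_1$, Hoeffding's inequality completes the proof. □

## 5 Examples

### 5.1 Gridworld environment

Take as the room the $2\times2$ Gridworld of [8], with deterministic moves and ties broken in favor of `NO ACTION`. Let $r_i^\star$ be the indicator of an unknown goal cell, as in the reward $[0,0,0,1]$ used there. There are $4^L$ possible experts.

A policy with zero EVD reaches the goal and stays there. For this to be optimal under $r$, the goal's reward must be at least that of each neighbor. This gives the half-space condition.

As $\gamma\to1$, for almost every $U$, the measure $\mu_U$ converges to the point mass on the best cell and `NO ACTION`. By bounded convergence, the vote tends to
$$\mathbb E\big[(2U-\mathbf 1)\,\mathbb 1\{\text{the goal maximizes }U\}\big].$$
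This vector equals $3/20$ at the goal and $-1/20$ elsewhere. For every fixed $\gamma$ close enough to one, the vote face is therefore the single point $r^\star$. There are finitely many policies, so any policy optimal for a nearby reward is optimal for $r^\star$. Hence $r^\star$ is aligned.

With $h=\sqrt d$, KD-BIRL finds all $L$ goals from $O(L\log L)$ forward solves. Yet each training reward ranks the true goal first in only a fraction $1/4+o(1)$ of the rooms.

### 5.2 An environment with a rare decision

Take four absorbing states $A,B,C,D$ and three start states, which offer the choices $\{A,B\}$, $\{C,D\}$, and $\{B,C\}$. The start probabilities are $(1-p)/2$, $(1-p)/2$, and $p$. Let the true reward satisfy $r^\star(A)>r^\star(B)>r^\star(C)>r^\star(D)$. Zero EVD requires $r(A)\ge r(B)$, which gives the half-space condition.

As $p\to0$, the similarity $\langle\mu_{r^\star},\mu_U\rangle$ tends to a positive multiple of $\mathbb 1\{U_A>U_B\}+\mathbb 1\{U_C>U_D\}$. For small fixed $p>0$, the votes on $A,B,C,D$ thus have signs $(+,-,+,-)$. Every reward near the vote face prefers $C$ to $B$. So $r^\star$ is misleading, and Theorem 4.10 applies.

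## 6 Discussion and Conclusion

KD-BIRL can recover behavior that is absent from its training set. With a wide kernel, all training agents contribute to a nearly linear log-likelihood, and $O(d\log d)$ of them determine the signs of its slope. With a narrower kernel, the posterior gains more by moving toward the single best agent. The resulting exponent $d/(4h^2)$ does not depend on the room, the discount, or the number of demonstrations per agent.

Pointwise analysis does not give this exponent. At a fixed reward, Hoeffding's lemma bounds the relative second moment of the weights by $e^{O(d/h^4)}$. For $h^2=\sqrt d$, polynomially many solves therefore estimate the smoothed likelihood well at any given reward, while the posterior needs $e^{(1/4+o(1))\sqrt d}$ solves. Applying the retrieval criterion of [7] at a training reward would give the exponent $t_q(X_q)\approx d/(6h^2)$. The posterior can instead move to the vertex $\operatorname{sign}(X_q)$, where $t_q\approx d/(4h^2)$.

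The results have limits. Recovery at $h=\sqrt d$ uses $O(d^3\log d)$ expert pairs, and the posterior concentrates near the vote face instead of spreading over all valid rewards. The proofs use independent rooms and a fixed state-action bandwidth. They do not resolve the window $k=k_*^{1+o(1)}$. The thresholds for a single large grid, and for $h_s\to0$, remain open.

## A Appendix

### A.1 Sub-Gaussian sums [15, Chapter 2]

Let $\|\xi\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{\xi^2/s^2}\le2\}$. Let $S$ be a sum of $N$ independent centered variables, each with norm at most $s$. Then $\|S\|_{\psi_2}\le Cs\sqrt N$, and $\|S\|_{L^P}\le Cs\sqrt{NP}$ for $P\ge1$. If each summand is bounded by one in magnitude, Hoeffding's bounds give $\mathbb Ee^{\lambda S}\le e^{N\lambda^2/2}$ and $\mathbb P(|S|\ge y)\le2e^{-y^2/(2N)}$.

### A.2 Symmetrization and contraction [6, Lemma 6.3 and Theorem 4.12]

Let $P\ge1$, and let $\epsilon_q$ be independent fair signs. For independent bounded continuous processes $F_q$ on $Q$, independent of the signs,
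$$\Big\|\sup_x\Big|\sum_q(F_q(x)-\mathbb EF_q(x))\Big|\Big\|_{L^P}\le2\Big\|\sup_x\Big|\sum_q\epsilon_qF_q(x)\Big|\Big\|_{L^P}.$$
For a bounded set $V\subset\mathbb R^k$ and 1-Lipschitz functions $\psi_q$ with $\psi_q(0)=0$,
$$\Big\|\sup_{y\in V}\Big|\sum_q\epsilon_q\psi_q(y_q)\Big|\Big\|_{L^P}\le2\Big\|\sup_{y\in V}\Big|\sum_q\epsilon_qy_q\Big|\Big\|_{L^P}.$$

### A.3 Berry–Esseen theorem [12, Chapter V]

Consider a sum of independent centered variables, each bounded by two in magnitude, with total variance $s^2>0$. Its distribution function differs uniformly from that of $N(0,s^2)$ by at most $C/s$.

### A.4 Dvoretzky–Kiefer–Wolfowitz inequality [10]

If $F_N$ is the empirical distribution function of $N$ independent draws from $F$, then $\mathbb P(\|F_N-F\|_\infty>y)\le2e^{-2Ny^2}$.
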